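# A Cubic Lower Bound for Learning Additive Adversarial Defenses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the additive attack–defense game of Pal and Vidal with budget $\epsilon$, an optimal defense in $\mathbb R^m$ can be learned from about $m$ samples, provided that the classifier is linear within distance $2\epsilon$ of the data. We show that this radius cannot be reduced. For every $\zeta\in(0,1)$ and $k\le m/10$, we construct a one-hidden-layer ReLU network of polynomial width $W$ that equals a single linear function within distance $(2-\zeta)\epsilon$ of the data, and for which learning a defense that mixes $k$ shifts requires $\Omega(km^2\log W)$ samples. The bound holds for every learner and is tight at every fixed depth. Defenses that mix on the order of $m\log W$ shifts need only $\Theta(m\log W)$ samples. Thus, as the defender is allowed more randomness, the sample complexity rises from quadratic to cubic in the dimension and then falls to linear.

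## 1 Introduction

Pal and Vidal [1] model adversarial robustness as a zero-sum game played on a fixed binary classifier in $\mathbb R^m$. The attacker sees a data point and perturbs it by at most $\epsilon$. The defender, without seeing the point, adds a possibly random shift of size at most $\epsilon$. When the classifier is linear within distance $2\epsilon$ of each data point, they show that a single shift is optimal and can be learned from $n$ samples with error $O(\sqrt{m\log n/n})$. They leave curved boundaries open, and they expect their uniform convergence argument to fail for complex ones. Is it only the argument that fails, or does learning become harder? How much nonlinearity does this take? Does a mixture of shifts need more data than one shift, or less?

We answer these questions for ReLU networks of fixed depth and width $W\ge m^6$. The table gives the worst-case number of samples needed to reach a small error $\eta$.

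| Classifier | Number $k$ of shifts mixed | Samples |
|---|---|---|
| Locally linear [1] | any | $\tilde O(m/\eta^2)$ |
| ReLU network | $1\le k\le m/10$ | $\Theta(km^2\log W/\eta^2)$ |
| ReLU network | $k\ge Cm\log W/\eta^2$ | $\Theta(m\log W/\eta^2)$ |

Our contributions are the following.

1. We prove the lower bound in the second row, which reaches $m^3\log W$. This is our main result. It holds even when $k$ shifts suffice for an exactly optimal defense.
2. We prove it for networks that are linear within distance $(2-\zeta)\epsilon$ of the data, for arbitrarily small $\zeta$. The radius assumed in [1] is therefore sharp.
3. We prove a matching upper bound. We also obtain the third row by adapting recent analyses of bagging [2, 3], which shows that the sample complexity is not monotone in $k$.

Section 2 sets up the learning problem. Section 3 gives the lower bound and Section 4 the upper bounds. Section 5 discusses earlier work. The lemmas are proved in the appendices.

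## 2 A Setup for Learning Additive Defenses

Let $f:\mathbb R^m\to\mathbb R$ be a classifier and let $V=\{v:\|v\|\le\epsilon\}$, where $\|\cdot\|$ is the Euclidean norm. Data points $x\sim p_X$ satisfy $f(x)\ne0$. An attack $a\in V$ *defeats* a shift $v\in V$ at $x$ if $\operatorname{sgn}f(x+a+v)\ne\operatorname{sgn}f(x)$.

A *defense* is a probability distribution $\mu$ on $V$. Its robust accuracy at a point, on the population and on an i.i.d. sample is
$$u(x,\mu)=\inf_{a\in V}\mu\{v: a\text{ does not defeat }v\text{ at }x\},\qquad \phi(\mu)=\mathbb E\,u(X,\mu),\qquad \phi_n(\mu)=\frac1n\sum_{i=1}^n u(X_i,\mu).$$
Playing $\mu$ guarantees the defender utility $2\phi(\mu)-1$, so an equilibrium defense maximizes $\phi$. We score the game by $f$ itself, whereas [1] scores it by the linearization of $f$ at $x$. The two agree under the local linearity assumption of [1].

Let $\mathcal D_k$ be the set of defenses supported on at most $k$ points, which we call *atoms*. Let $\mathcal D_\infty$ be the set of all defenses. A *$k$-atom learner* knows $f$, sees $n$ samples and outputs $\hat\mu\in\mathcal D_k$. It may be randomized and computationally unbounded. Its *error* is
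$$\sup_{\mu\in\mathcal D_k}\phi(\mu)-\mathbb E\,\phi(\hat\mu).$$
We write $\mathcal E_k(n)=\sup_f\inf_{\hat\mu}\sup_{p_X}(\text{error})$, where $f$ ranges over ReLU networks with at most $L$ hidden layers of at most $W$ units each. The depth $L\ge1$ is fixed, and constants in upper bounds may depend on it.

**Definition 1 (Almost linear classifier).** We call $f$ *$\zeta$-almost linear* on a set $\mathcal X$ if there is a unit vector $e$ such that $f(x')=e^\top x'$ for all $x'$ within distance $(2-\zeta)\epsilon$ of $\mathcal X$, and $x'\mapsto f(x')-e^\top x'$ is $\zeta$-Lipschitz on $\mathbb R^m$.

## 3 A Lower Bound for Defenses with Few Atoms

Lemma 1 shows that an almost linear network can make the attacker send a message, which each atom of the defense then checks separately. Lemma 2 uses such checks to store about $km^2\log W$ bits in a $k$-atom defense. Lemma 3 shows that a learner must recover these bits.

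A *condition* is a statement $\ell\in A$, where $\ell$ is an affine function and $A\subset\mathbb R$ is a nonempty finite union of compact intervals, possibly points. Its *size* is the number of intervals.

**Definition 2 (Test).** A *test* has defender variables $w\in[-1,1]^q$ and a message $y\in\mathbb R^{q'}$. It consists of two finite lists of conditions.

- The *rules* are conditions on $y$. They include a range rule $y_j\in A$ for each coordinate. A message is *legal* if it satisfies all rules, and at least one message must be legal.
- The *triggers* are conditions on $(w,y)$. A message *hits* $w$ if at least one trigger holds.

The *value* of a distribution $\nu$ on $[-1,1]^q$ is $\operatorname{val}(\nu)=\inf_{y\text{ legal}}\nu\{w: y\text{ does not hit }w\}$.

For a defense $\mu$, let $\mu^w$ be the law of coordinates $2,\dots,q+1$ of $v/\epsilon$ when $v\sim\mu$.

**Lemma 1 (Almost linear networks simulate tests).** *Let $\zeta\in(0,1)$. Take $N$ tests of total size $S\ge1$ with common dimensions satisfying $q+q'+3\le m$. Let $\mathcal H$ be a finite family of finitely supported distributions on $\{w:\|w\|\le\zeta/2\}$. There are a set $\mathcal X=\{x_+,x_-,x_1,\dots,x_N\}$ and a one-hidden-layer network with $O(S)$ units, $\zeta$-almost linear on $\mathcal X$, such that:*

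1. *For every defense $\mu$ and every $i\in[N]$,*
$$u(x_+,\mu)+u(x_-,\mu)+u(x_i,\mu)\le2+\operatorname{val}_i(\mu^w).$$
2. *Every $\nu\in\mathcal H$ equals $\mu^w$ for a defense $\mu$ with the same number of atoms, $u(x_\pm,\mu)=1$, and $u(x_i,\mu)=\operatorname{val}_i(\nu)$ for all $i\in[N]$.*

The points $x_\pm$ penalize a defender who tries to scramble the attacker's message.

**Definition 3 (Storing bits).** Tests indexed by $(\iota,\beta)\in[D]\times\{0,1\}$ *store $D$ bits in $k$ atoms with gap $\theta$* if:

- **(S1)** $\operatorname{val}_{\iota,\beta}(\nu)\le\theta$ for all $\iota,\beta$ and $\nu$.
- **(S2)** $\operatorname{val}_{\iota,0}(\nu)+\operatorname{val}_{\iota,1}(\nu)\le\theta$ for all $\iota$ and all $\nu$ supported on at most $k$ points (all $\nu$, if $k=\infty$).
- **(S3)** For each $\omega\in\{0,1\}^D$ there is a finitely supported $\nu_\omega$ with at most $k$ atoms, all of norm at most $\zeta/2$, such that $\operatorname{val}_{\iota,\omega_\iota}(\nu_\omega)=\theta$ for all $\iota$.

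**Lemma 2 (The capacity of $k$ atoms).** *There is an absolute constant $\kappa>0$ such that the following hold for all integers $q,b\ge1$ and all $\zeta\in(0,1)$.*

1. *For $1\le k\le q$, there are tests with $q'\le7q+2$, each of size $O(q^2+q2^b)$, that store $\lceil k/2\rceil q^2b$ bits in $k$ atoms with gap at least $\kappa$.*
2. *There are tests with $q'=0$, each of size $O(2^b)$, that store $qb$ bits in $k$ atoms with gap $1$, for every $1\le k\le\infty$.*

Part 1 is the heart of the construction. Each of the $q$ defender coordinates holds $\lceil k/2\rceil$ numbers of $qb$ bits each. A shallow network cannot read that far into a number, but it can verify digits supplied by the attacker.

Two obstacles stand in the way of the factor $k$. First, a bit held by one of $k$ equally weighted atoms changes the accuracy by only $1/k$. We therefore spread the numbers across the atoms with an error-correcting code over the reals. Second, the learner need not output a codeword, and could try to evade the attacker by outputting something undecodable. We therefore use $\ell_1$ decoding, which is defined for every word and has a short certificate of optimality.

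**Lemma 3 (Stored bits must be learned).** *Apply Lemma 1, with $\mathcal H=\{\nu_\omega\}$, to tests that store $D$ bits in $k$ atoms with gap $\theta$. Every $k$-atom learner has error at least $\frac{\theta}{48}\min\{1,\sqrt{D/n}\}$ for some $p_X$ on $\mathcal X$.*

*If $n\le D/2$, the learner has error at least $\theta/24$ for some $p_X$ with two further properties: a $k$-atom defense maximizes $\phi$ over $\mathcal D_\infty$, and every sample satisfies $\sup_{\mathcal D_k}|\phi_n-\phi|\ge\theta/12$.*

Together these lemmas give the main result.

**Theorem 1 (Learning $k$ atoms takes $km^2\log W$ samples).** *There are absolute constants $c,m_0>0$ with the following property. Let $m\ge m_0$, $W\ge m^6$, $1\le k\le m/10$ and $\zeta\in(0,1)$. There is a one-hidden-layer ReLU network with at most $W$ units, $\zeta$-almost linear on a finite set $\mathcal X$, such that for every $n$ and every $k$-atom learner:*

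1. *Some distribution on $\mathcal X$ forces error at least $c\min\{1,\sqrt{km^2\log W/n}\}$.*
2. *If $n\le c\,km^2\log W$, error at least $c$ is forced by a distribution for which a $k$-atom defense is optimal among all defenses. For this distribution, every sample satisfies $\sup_{\mathcal D_k}|\phi_n-\phi|\ge c$.*

*Proof.* Apply Lemma 2(1) with $q=\lfloor m/10\rfloor$ and $b=\lfloor\frac1{10}\log_2W\rfloor$. Then $q+q'+3\le8q+5\le m$ and $D=\Theta(km^2\log W)$. The $2D$ tests have total size $O(m^5b2^b)=O(W^{14/15}\log W)$. Hence the network of Lemma 1 has at most $W$ units if $m_0$ is large enough. Lemma 3 gives both claims. ∎

## 4 Upper Bounds: What changes with more atoms?

**Tools from learning theory.** We use two standard facts.

- **(F1)** If $N\ge P$, then $N$ polynomials of degree at most two in $P$ variables have at most $(16eN/P)^P$ sign vectors in $\{-,0,+\}^N$. This is Warren's bound in the form given in [9].
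- **(F2)** For a class of $[0,1]$-valued functions of pseudo-dimension $d$, the Rademacher average on any $n$ points and the expected uniform deviation of empirical means are $O(\sqrt{d/n})$ [13]. For binary classes, the pseudo-dimension is the VC dimension.

**Lemma 4 (Uniform convergence for $k$ atoms).** *For $W\ge m\ge2$, the class $\{u(\cdot,\mu):\mu\in\mathcal D_k\}$ has pseudo-dimension $O(km^2\log(kW))$.*

The next lemma applies the leave-one-out analysis of bagging [2, 3] to this game.

**Lemma 5 (Averaging many empirical optima).** *Let $W\ge m\ge2$ and $d=m\log W$.*

1. *Some learner with values in $\mathcal D_\infty$ has error $O(\sqrt{d/n})$.*
2. *If $\mu^{(k)}$ is the empirical distribution of $k$ independent draws from a defense $\mu$, then $\mathbb E|u(x,\mu^{(k)})-u(x,\mu)|=O(\sqrt{d/k})$ for every $x$.*

**Theorem 2 (Minimax rates).** *Let $m\ge m_0$ and $W\ge m^6$. For $1\le k\le m/10$,*
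$$\mathcal E_k(n)=\Theta\Big(\min\Big\{1,\sqrt{\tfrac{km^2\log W}{n}}\Big\}\Big).$$
*For every $1\le k\le\infty$,*
$$c\min\Big\{1,\sqrt{\tfrac{m\log W}{n}}\Big\}\le\mathcal E_k(n)\le C\Big(\sqrt{\tfrac{m\log W}{n}}+\sqrt{\tfrac{m\log W}{k}}\Big).$$
*The last upper bound holds even against the best defense in $\mathcal D_\infty$.*

*Proof.* The first lower bound is Theorem 1. A defense that maximizes $\phi_n$ over $\mathcal D_k$ to within $1/n$ has error at most $2\,\mathbb E\sup_{\mathcal D_k}|\phi_n-\phi|+1/n$, so Lemma 4 and (F2) give the first upper bound.

The second lower bound follows from Lemmas 2(2) and 3, with the same $q$ and $b$ as before. For the second upper bound, draw $k$ atoms from the output of Lemma 5(1) and apply Lemma 5(2). ∎

**Implications.** Fix a small target error.

1. *The radius $2\epsilon$ is sharp.* With linearity at radius $2\epsilon$, $\tilde O(m)$ samples suffice for every $k$. At any smaller radius, even a single shift can require $m^2\log W$ samples.
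2. *A small defense can be harder to learn than a large one.* In Theorem 1(2) with $k=\lfloor m/10\rfloor$, an exactly optimal $k$-atom defense exists. Finding any good defense of that size takes $m^3\log W$ samples. Allowing $O(\log W)$ times as many atoms saves a factor of $m^2$.
3. *Uniform convergence loses a factor of $m^2$.* By Theorem 1(2), uniform convergence over all defenses needs $\Omega(m^3\log W)$ samples, although $O(m\log W)$ suffice for learning. This confirms the expectation in [1]. The exponent three is exact: Lemma 5(2) gives $\sup_{\mathcal D_\infty}|\phi_n-\phi|\le\sup_{\mathcal D_k}|\phi_n-\phi|+O(\sqrt{d/k})$, so $O(m^3\log^2W)$ samples suffice by Lemma 4.

## 5 Conclusion, Related Work and Future Directions

We have determined, up to constants, the sample complexity of additive defenses for fixed-depth ReLU networks, both with few atoms and with many. The hard instances lie arbitrarily close to the locally linear model.

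It is known that an adversary can increase the VC dimension [6], and that proper robust learning can be impossible for general VC classes [4]. Filmus et al. [7] obtain upper bounds for semialgebraic classes by quantifier elimination. Attias, Kontorovich and Mansour [5] study the robust loss of mixtures. They note that sample compression gives a bound proportional to the product of the VC and dual VC dimensions, which is $\tilde O(m^2)$ here.

Montasser [2] and Hanneke and Shaeiri [3] show that bagging gives robust learning with sample complexity linear in the VC dimension. The idea behind Lemma 5 is theirs. Montasser also proves a lower bound on the number of calls to a robust empirical risk minimizer. Ours concerns the number of samples, and restricts only the size of the learner's output. Gaps between learnability and uniform convergence are familiar from stochastic convex optimization [14]. We know of no earlier superlinear lower bound for the game of [1], nor of an earlier determination of this rise and fall with the size of a mixture.

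Bit extraction and layer-by-layer counting are standard in the VC theory of networks [8]. Checking one message against a random position of a codeword is the idea of the Merlin–Arthur protocol of Aaronson and Wigderson [10]. We use the $\ell_1$ decoder of Candès and Tao [11] on a Kashin subspace [12].

Several questions remain. We do not locate the drop within the range $m/10<k<Cm\log W/\eta^2$, and we do not determine the dependence on depth or the rate for narrow networks. Our examples also use exponentially fine scales. Some such feature is unavoidable, since $k$ shifts with $B$ bits per coordinate hold only $kmB$ bits. The exact rate at bounded precision is not settled here.

## Broader Impact

These are worst-case results and do not describe typical trained networks. They show that near-linearity of a classifier is not enough to justify a sample size calculation made under exact linearity.

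## References

[1] A. Pal and R. Vidal. A game theoretic analysis of additive adversarial attacks and defenses. *NeurIPS*, 2020.

[2] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

[3] S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

[4] O. Montasser, S. Hanneke and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.

[5] I. Attias, A. Kontorovich and Y. Mansour. Improved generalization bounds for adversarially robust learning. *JMLR*, 2022.

[6] D. Cullina, A. N. Bhagoji and P. Mittal. PAC-learning in the presence of evasion adversaries. *NeurIPS*, 2018.

[7] Y. Filmus, S. Moran, E. Nesterova, N. Rosenfeld and A. Shlimovich. Strategic PAC learnability via geometric definability. arXiv:2605.13426, 2026.

[8] P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

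[9] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[10] S. Aaronson and A. Wigderson. Algebrization: a new barrier in complexity theory. *ACM Trans. Comput. Theory*, 2009.

[11] E. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inform. Theory*, 2005.

[12] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 1977.

[13] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*, Sections 2.6 and 2.14. Springer, 1996.

[14] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.

## A Proof of Lemma 1

By rescaling, assume $\epsilon=1$.

**Turning tests into functions.** Let $K=2+\max\|y\|^2$, where the maximum is over the legal messages of all tests. For test $i$, define
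$$g_i(w,y)=1+\Lambda\sum_{\text{rules}}\operatorname{dist}(\ell(y),A)-K\sum_{\text{triggers}}\big(1-\Lambda\operatorname{dist}(\ell(w,y),A)\big)_+ .$$
Then
$$y\text{ is legal and hits }w\quad\Longrightarrow\quad g_i(w,y)\le-1-\|y\|^2. \tag{1}$$
We claim that, for $\Lambda$ large enough,
$$\nu\{w:g_i(w,y)\ge1\}\ge\operatorname{val}_i(\nu)\qquad\text{for all }i\in[N],\ \nu\in\mathcal H,\ y\in\mathbb R^{q'}. \tag{2}$$
Suppose not. Along a sequence $\Lambda\to\infty$ we can then fix $i$, $\nu$ and a set $T$ of atoms with $\nu(T)>1-\operatorname{val}_i(\nu)$, and find $y_\Lambda$ with $g_i(\cdot,y_\Lambda)<1$ on $T$. Every rule distance at $y_\Lambda$ is at most $KS/\Lambda$, and each $w\in T$ has a trigger distance below $1/\Lambda$. The range rules keep $y_\Lambda$ bounded. A limit point is legal and hits all of $T$, which is a contradiction. Fix $\Lambda$ so that (2) holds.

**The network.** Let $\sigma>0$ be small, and put $g_+(w,y)=\sigma^3-\sigma^2\|y\|_1$. Each summand of each $g_i$ is a continuous piecewise linear function of one affine form. We can therefore write
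$$g_i=\sum_jc_{ij}(\ell_{ij})_+\qquad(i\in\{+,1,\dots,N\})$$
with $O(S)$ terms in total, where the implied constant is absolute. The affine functions $\ell_{ij}$ do not depend on $\sigma$, and the $c_{ij}$ stay bounded as $\sigma\to0$. In the rest of this proof, implied constants may depend on all parameters of the construction except $\sigma$.

Write points as $(t,w,\alpha,s)\in\mathbb R\times\mathbb R^q\times\mathbb R^{q'}\times\mathbb R^{m-q-q'-1}$. The last block has dimension at least two, so it contains distinct unit vectors $s_+,s_-,s_1,\dots,s_N$. With $\rho=1-\zeta/2$, set
$$x_-=(\rho-1-\sigma^7,0,0,\sigma^{-8}s_-),\qquad x_i=(1+\rho,0,0,\sigma^{-8}s_i)\quad(i\ne-),$$
$$f(t,w,\alpha,s)=t+\sigma^4\sum_{i\ne-}\sum_jc_{ij}\Big(\ell_{ij}(w,\alpha/\sigma^2)-\sigma^{-3}t+\sigma^4s_i^\top s-\sigma^{-4}\Big)_+ .$$
Since $t=t_+-(-t)_+$, this is a one-hidden-layer network of the required size. The function $f-t$ is $O(\sigma)$-Lipschitz.

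On the ball $B(x_i,2)$, a unit with first index $i'\ne i$ has input $-\sigma^{-4}(1-s_{i'}^\top s_i)+O(\sigma^{-3})<0$. Hence $f=t$ on $B(x_-,2)$. For $i\ne-$,
$$f=t+O(\sigma|t|)+\sigma^4g_i(w,\alpha/\sigma^2)+O(\sigma^8)\qquad\text{on }B(x_i,2). \tag{3}$$
On the smaller ball $B(x_i,2-\zeta)$ we have $t\ge\zeta/2$. The remaining units then have input at most $O(\sigma^{-2})-\zeta\sigma^{-3}/2<0$, so $f=t$ there too. Thus $f$ is $\zeta$-almost linear on $\mathcal X$. The point $x_-$ has a negative label, and all the others have positive labels.

**Part 1.** Call a shift $v$ *tame* if it survives both the attack $(1,0,0,0)$ at $x_-$ and the attack $(-1,0,0,0)$ at $x_+$. Let $\delta$ be the $\mu$-mass of the shifts that are not tame. Then
$$u(x_+,\mu)+u(x_-,\mu)\le2-\delta.$$

For a tame $v$, put $\tau=v_t+\rho$. Survival at $x_-$ gives $\tau<\sigma^7$. By (3), survival at $x_+$ gives
$$0<\tau+O(\sigma|\tau|)+\sigma^7-\sigma^4\|v_\alpha\|_1+O(\sigma^8).$$
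Hence $|\tau|=O(\sigma^7)$ and $\|v_\alpha\|_1=O(\sigma^3)$.

Given a legal message $y$ for test $i$, attack $x_i$ with
$$a=\big(-\sqrt{1-\sigma^4\|y\|^2},\,0,\,\sigma^2y,\,0\big).$$
For tame $v$, the point $x_i+a+v$ has $|t|\le\sigma^4\|y\|^2+O(\sigma^7)$ and $\alpha/\sigma^2=y+O(\sigma)$. By (3),
$$f(x_i+a+v)\le\sigma^4\big(\|y\|^2+g_i(v_w,y)+O(\sigma)\big).$$
By (1), this is negative whenever $y$ hits $v_w$. Thus $u(x_i,\mu)\le\delta+\operatorname{val}_i(\mu^w)$, and part 1 follows.

**Part 2.** Let $\mu$ be the image of $\nu\in\mathcal H$ under $w\mapsto(-\rho,w,0,0)$. These shifts have norm at most $\rho+\zeta/2=1$. At $x_-$, every attack leaves $t\le-\sigma^7$, so $u(x_-,\mu)=1$.

At any other point $x_i$, an attack $a$ leaves
$$t=1+a_t\ge\tfrac12(1-a_t^2)\ge\tfrac12\big(\|a_w\|^2+\|a_\alpha\|^2\big).$$
By (3), at the perturbed point,
$$f\ge\tfrac14\big(\|a_w\|^2+\|a_\alpha\|^2\big)+\sigma^4g_i(w+a_w,a_\alpha/\sigma^2)-O(\sigma^8).$$
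We now use the inequality $r^2/4-C\sigma^4r\ge-C^2\sigma^8$.

For $i=+$, the middle term equals $\sigma^7-\sigma^4\|a_\alpha\|_1$. Hence $f\ge\sigma^7-O(\sigma^8)>0$ and $u(x_+,\mu)=1$.

For $i\in[N]$, the function $g_i$ is Lipschitz. Every atom with $g_i(w,a_\alpha/\sigma^2)\ge1$ therefore has $f\ge\sigma^4-O(\sigma^8)>0$. By (2), $u(x_i,\mu)\ge\operatorname{val}_i(\nu)$, and part 1 gives equality. ∎

## B Proof of Lemma 2

**Conditional statements.** Suppose that the range rules make a variable $\chi$ an integer and ensure $|\ell|\le M$, where $M>0$. The statement "$\chi=i$ and $\ell\in A$" is then the condition
$$\ell+3M(\chi-i)\in A\cap[-M,M].$$
Adding the intervals $\pm[2M,M']$ to the right side, with $M'$ large, expresses "if $\chi=i$ then $\ell\in A$". We use both forms freely.

**The code.** Kashin's theorem [12] gives an absolute constant $c_0\in(0,1]$ and, for every $k$, a subspace of $\mathbb R^k$ of dimension $k'=\lceil k/2\rceil$ on which $\|\Delta\|_1\ge c_0\sqrt k\,\|\Delta\|$. Put
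$$\kappa=c_0^2/8,\qquad r=\lceil\kappa k\rceil,\qquad\theta=r/k,\qquad B=qb.$$
Let the columns of $G\in\mathbb R^{k\times k'}$ be an orthonormal basis of this subspace, multiplied by $2^{-B}/(8\sqrt k)$.

If $|E|<2\kappa k$ and $\Delta\ne0$ lies in the subspace, then $\|\Delta_E\|_1\le\sqrt{|E|}\,\|\Delta\|<\|\Delta\|_1/2$. If a word $h$ agrees with $Gz^*$ outside $E$, it follows that
$$\|h-Gz^*-\Delta\|_1\ge\|h-Gz^*\|_1-\|\Delta_E\|_1+\|\Delta_{E^c}\|_1>\|h-Gz^*\|_1. \tag{4}$$
So $z^*$ is the unique minimizer of $\|h-Gz\|_1$.

**The distributions $\nu_\omega$.** Index the bits by $\iota=(j,l,p)\in[q]\times[k']\times\{0,\dots,B-1\}$. Define $z^j\in\mathbb R^{k'}$ by
$$z^j_l=\tfrac12+\sum_p2^p\omega_{j,l,p}.$$
Then $\|Gz^j\|_\infty\le1/8$. Let $R=2(k+1)\sqrt q/\zeta$, and let $\nu_\omega$ be uniform on the atoms $w^1,\dots,w^k$ defined by
$$Rw^i_j=i+(Gz^j)_i .$$
Each atom has norm at most $\zeta/2$, and $Rw^i_j$ lies in the *window* $I_i=(i-\frac14,i+\frac14)$. Let $J_i=I_i\cup\dots\cup I_{i+r-1}$, with indices taken cyclically in $[k]$.

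**The test $(j,l,p,\beta)$.** The message consists of:

- a list $\xi\in[-R,R]^k$ and pointers $\pi\in\{-1,0,\dots,k\}^k$, with $\pi_1\ne-1$;
- a word $h\in[-\frac14,\frac14]^k$ and a decoding $z\in[-Z,Z]^{k'}$, where $Z=4k^22^B$;
- a dual vector $\lambda\in[-1,1]^k$ and signs $\tau\in\{-1,0,1\}^k$;
- digits $d_0,\dots,d_{q-1}\in\{0,\dots,2^b-1\}$ and $d_q\in\{-2k^2,\dots,2k^2\}$;
- a mode $\chi\in\{0,\dots,k\}$.

Besides these ranges, there are three groups of rules.

**(R1)** If $\pi_t=i\ge1$, then $\xi_t=i+h_i$. If $\pi_t=0$, then $\xi_t$ lies in no window. If $\pi_t=-1$, then $|\xi_t-\xi_{t-1}|\le\frac12$.

**(R2)** We have $G^\top\lambda=0$. If $\tau_i=0$, then $(h-Gz)_i=0$. If $\tau_i=\pm1$, then $\lambda_i=\pm1$ and $\pm(h-Gz)_i\ge0$.

**(R3)** We have $z_l-2^p\big(1-\beta+2\sum_{t=0}^q2^{bt}d_t\big)\in[0,2^p]$.

The triggers are "$\chi=0$ and $Rw_j=\xi_t$" for each $t\in[k]$, and "$\chi=i$ and $Rw_j\notin J_i$" for each $i\in[k]$.

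There are at most $6k+q+2\le7q+2$ message variables, and the size is $O(q^2+q2^b)$. Rule (R2) is the subgradient optimality condition for $\ell_1$ regression. That is, suitable $\lambda$ and $\tau$ exist if and only if $z$ minimizes $\|h-Gz\|_1$ over $\mathbb R^{k'}$.

**Every list can be completed.** Take any $k$ numbers in $[-R,R]$ and sort them to form $\xi$. Give the first entry in each window $I_i$ the pointer $i$, and let it define $h_i$. Give later entries in that window the pointer $-1$, and give entries outside all windows the pointer $0$. Set $h_i=0$ for empty windows. This satisfies (R1).

Let $z$ be any $\ell_1$ minimizer. Then $\|Gz\|\le\|Gz\|_1\le2\|h\|_1\le k/2$, so $\|z\|\le Z$ and (R2) can be satisfied. The integer $\lfloor z_l/2^{p+1}\rfloor$ has absolute value at most $Z/2$, so the digits can represent it. Rule (R3) then holds for the $\beta$ such that $1-\beta$ is the parity of $\lfloor z_l/2^p\rfloor$. The mode is unconstrained.

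For the list $(Rw^i_j)_i$ coming from $\nu_\omega$, this procedure gives $z=z^j$ and a message that is legal for $\beta=1-\omega_\iota$. Hence every test has legal messages in every mode.

**Proof of (S1).** Each real number lies in at most $r$ of the sets $J_i$. For any $\nu$, some $i$ therefore satisfies $\nu\{Rw_j\in J_i\}\le r/k$. A message in mode $i$ hits all other $w$.

**Proof of (S2).** If $\nu$ has at most $k$ atoms, list their values $Rw_j$, with repetitions if needed, and complete the message in mode $0$. It hits every atom and is legal for some $\beta$. So one of the two values is zero, and the other is at most $\theta$ by (S1).

**Proof of (S3).** Take $\nu_\omega$ and $\beta=\omega_\iota$. A legal message with $\chi\ge1$ misses exactly $r$ atoms. Suppose that a legal message with $\chi=0$ misses only $e\le r-1<\kappa k$ atoms. For each atom that it hits, mark one position of $\xi$ holding that atom's value. Exactly $e$ positions remain unmarked.

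Consider a marked position $t$ holding $Rw^i_j$. Its pointer is not $0$. If the pointer is positive, it must be $i$, and then $h_i=(Gz^j)_i$. If the pointer is $-1$, then position $t-1$ is unmarked, because the values of distinct atoms differ by at least $3/4$. This last case occurs at most $e$ times.

Hence $h$ and $Gz^j$ differ in at most $2e<2\kappa k$ coordinates. By (4) and (R2), $z=z^j$. Since $z^j_l$ is not an integer, (R3) forces $\lfloor z^j_l/2^p\rfloor$ to have parity $1-\beta$. But this parity is $\omega_\iota=\beta$, a contradiction. This proves part 1.

**Part 2.** Let $\iota=(j,p)\in[q]\times\{0,\dots,b-1\}$ and $R=2^{b+1}\sqrt q/\zeta$. Let $U_{p,\beta}$ be the union of the intervals $(i,i+1)$ over integers $0\le i<2^b$ whose $p$-th bit is $\beta$. Use the empty message and the single trigger $Rw_j\in[-R,R]\setminus U_{p,\beta}$.

The sets $U_{p,0}$ and $U_{p,1}$ are disjoint, so (S1) and (S2) hold with $\theta=1$ for all $\nu$. The point mass at $w_j=(\frac12+\sum_p2^p\omega_{j,p})/R$ satisfies (S3). ∎

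## C Proof of Lemma 3

We use Assouad's method. For $\gamma\in(0,1]$, let $p_\omega$ put mass $1/3$ on each of $x_\pm$, mass $(1+\gamma)/(6D)$ on each $x_{\iota,\omega_\iota}$, and mass $(1-\gamma)/(6D)$ on each $x_{\iota,1-\omega_\iota}$. Averaging Lemma 1(1) over the tests gives
$$\phi(\mu)\le\frac23+\frac1{3D}\sum_\iota\Big(\frac{1+\gamma}2\operatorname{val}_{\iota,\omega_\iota}(\mu^w)+\frac{1-\gamma}2\operatorname{val}_{\iota,1-\omega_\iota}(\mu^w)\Big). \tag{5}$$
Let $\mu_\omega\in\mathcal D_k$ be the defense that Lemma 1(2) associates with $\nu_\omega$. By (S2) and (S3), $\phi(\mu_\omega)=\frac23+\frac{\theta(1+\gamma)}6$.

Given the learner's output $\hat\mu$, let $\hat\omega_\iota$ maximize $\operatorname{val}_{\iota,\beta}(\hat\mu^w)$ over $\beta$. By (S2), each summand in (5) is at most $\theta(1+\gamma)/2$. It is at most $\theta/2$ when $\hat\omega_\iota\ne\omega_\iota$. Hence
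$$\phi(\mu_\omega)-\phi(\hat\mu)\ge\frac{\theta\gamma}{6D}\,\#\{\iota:\hat\omega_\iota\ne\omega_\iota\}. \tag{6}$$

Draw $\omega$ uniformly and take $\gamma=\frac12\min\{1,\sqrt{D/n}\}$. If two choices of $\omega$ differ in one bit, the Kullback–Leibler divergence between their sample laws is
$$\frac{n\gamma}{3D}\log\frac{1+\gamma}{1-\gamma}\le\frac{n\gamma^2}{D}\le\frac14.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Each $\hat\omega_\iota$ is therefore wrong with probability at least $1/4$, and (6) gives the first claim.

Now take $\gamma=1$ and $n\le D/2$. By (5) and (S1), $\mu_\omega$ is optimal in $\mathcal D_\infty$. At least $D/2$ indices do not appear in the sample. Their bits are uniform given the sample, so (6) gives average error at least $\theta/24$.

Finally, obtain $\omega'$ from $\omega$ by flipping all unseen bits. By Lemma 1(2), (S2) and (S3), we have $\phi_n(\mu_{\omega'})=\phi_n(\mu_\omega)$ and $\phi(\mu_\omega)-\phi(\mu_{\omega'})\ge\theta/6$. One of these two defenses has $|\phi_n-\phi|\ge\theta/12$. ∎

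## D Proof of Lemma 4

We may assume that $f$ has exactly $L$ hidden layers. Fix $n\ge km$ points $x_i$ and a threshold for each. Write $\mathbf v=(v_1,\dots,v_k)\in\mathbb R^{km}$ for the atoms.

**Patterns.** For each $i$, consider the network $a\mapsto(f(x_i+a+v_t))_{t\le k}$, and count its outputs as layer $L+1$. An *$\ell$-pattern* assigns a sign in $\{-,0,+\}$ to each pre-activation in layers $1,\dots,\ell$. It *occurs* if some $a\in[-\epsilon,\epsilon]^m$ produces it.

Given an $(\ell-1)$-pattern, replace each ReLU in those layers by the identity or by zero, as the pattern prescribes. The pre-activations in layers $1,\dots,\ell$ become affine functions of $(a,\mathbf v)$. An extension of the pattern is produced exactly when these functions have the prescribed signs. Any $H$ affine functions on $\mathbb R^m$ have at most $(2H+1)^m$ sign vectors. So for fixed $i$ and $\mathbf v$, the number of $\ell$-patterns that occur is at most $(2kW+1)^{m\ell}$.

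**Eliminating the attack.** Fix $i$ and an $(\ell-1)$-pattern. Let $h_1,\dots,h_H$ be the affine functions above, together with the $2m$ functions defining the cube. Thus $H\le(L+1)kW+2m$, and their gradients in $a$ do not depend on $\mathbf v$.

For each $I\subset[H]$ with linearly independent gradients, let $a_I(\mathbf v)$ be the minimum-norm solution of $h_j=0$ for $j\in I$. This is an affine function of $\mathbf v$. Consider the polynomials
$$h_j(a_I(\mathbf v),\mathbf v),\qquad\|a_I(\mathbf v)\|^2-\epsilon^2. \tag{7}$$
There are at most $(H+1)^{m+1}$ of them, each of degree at most two.

For an extension of the pattern, let $P$ be the polytope in the cube obtained by relaxing its strict inequalities. The vertices of $P$ and its minimum-norm point are among the $a_I$. The extension occurs if and only if $P$ contains some $a_I$ and each strict inequality holds at some $a_I\in P$; for sufficiency, average these points. In that case $P$ is the closure of the region producing the extension. It meets $V$ if and only if it contains an $a_I$ of norm at most $\epsilon$.

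The signs of (7) therefore determine which extensions occur, and which of them have closures meeting $V$.

**Counting.** Partition $\mathbb R^{km}$ in $L+1$ rounds. Before round $\ell$, the set of occurring $(\ell-1)$-patterns is constant on each part, for every $i$. Split each part by the signs of (7) for all these patterns. This uses at most $nQ$ polynomials per part, where $Q=(kW)^{O(m)}$. By (F1), each round multiplies the number of parts by at most $(16enQ/(km))^{km}$.

On a final part, consider the occurring $(L+1)$-patterns for $x_i$ whose closures meet $V$. The accuracy $u(x_i,\mu)$ is the minimum, over these patterns, of the total weight of the atoms with the correct output sign. Indeed, every attack produces such a pattern. Conversely, by continuity, an atom defeated on a pattern's region is defeated on its closure.

Thus $u(x_i,\mu)$ is a minimum of at most $Q$ fixed linear functions of the $k$ weights. By (F1), comparing these with the thresholds contributes at most one more factor of the same size. If the points are pseudo-shattered, then
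$$2^n\le\big(16enQ/(km)\big)^{km(L+2)}.$$
This gives $n=O(km\log Q)=O(km^2\log(kW))$. ∎

## E Proof of Lemma 5

Fix points $x'_1,\dots,x'_N$. Applying (F1) layer by layer shows that $(\operatorname{sgn}f(x'_i+v))_{i\le N}$ takes at most $(16eNW/m)^{m(L+1)}$ values as $v$ ranges over $\mathbb R^m$. Hence the functions $(x',y)\mapsto\mathbf 1[\operatorname{sgn}f(x'+v)=y]$, indexed by $v$, form a class of VC dimension $O(d)$.

**Part 1.** After discarding at most one sample, assume $n=2h-1$. For each set $T$ of $h$ samples, choose a defense $\mu_T$ that maximizes the empirical accuracy $\phi_T$ to within $1/n$ and depends only on the points in $T$. Since $u(x,\cdot)$ is weakly lower semicontinuous, $\mu_T$ can be chosen measurably from a countable dense family. Output the average $\bar\mu$ of all the $\mu_T$.

For the analysis, draw $X_1,\dots,X_{2h}$, and let $\bar\mu_{-i}$ be the output when $X_i$ is left out. By symmetry,
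$$\mathbb E\,\phi(\bar\mu)=\mathbb E\,\frac1{2h}\sum_iu(X_i,\bar\mu_{-i}).$$
Condition on the $2h$ points. Choose attacks $a_i$ that attain $u(X_i,\bar\mu_{-i})$ to within $1/n$, and put $H_i(v)=\mathbf 1[a_i\text{ does not defeat }v\text{ at }X_i]$. Let $T$ be a uniform $h$-subset of $[2h]$. Since $\bar\mu_{-i}=\mathbb E_T[\mu_T\mid i\notin T]$,
$$\begin{aligned}
\frac1{2h}\sum_iu(X_i,\bar\mu_{-i})+\frac1n
&\ge\mathbb E_T\,\frac1h\sum_{i\notin T}\int H_i\,d\mu_T\\
&\ge\mathbb E_T\,\phi_T(\mu_T)-\mathbb E_T\sup_v\frac1h\Big(\sum_{i\in T}H_i(v)-\sum_{i\notin T}H_i(v)\Big).
\end{aligned}$$
The attacked points $X_i+a_i$ do not depend on $T$. Generate $T$ by pairing the indices at random and tossing a coin for each pair. The last term is then at most a sum of two Rademacher averages, so it is $O(\sqrt{d/n})$ by (F2).

After averaging over the sample, $\mathbb E\,\phi_T(\mu_T)\ge\sup_\mu\phi(\mu)-1/n$. This proves part 1.

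**Part 2.** For fixed $x$, the sets $\{v:\operatorname{sgn}f(x+a+v)=\operatorname{sgn}f(x)\}$, indexed by $a$, have VC dimension $O(d)$ by the same count. By (F2), the expected largest difference between their $\mu^{(k)}$-mass and their $\mu$-mass is $O(\sqrt{d/k})$. Taking the infimum over $a\in V$ proves the claim. ∎
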